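\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}

\title{Hyperstability without dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient frequency criterion for the hyperstability of a complex linear system, assuming neither minimal stability nor a nonnegative storage function. It follows from an extension of the Kreiss matrix theorem to control systems with a quadratic supply rate. Over the reals, no semialgebraic criterion exists.
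\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

This paper is about linear systems whose inputs are restricted only by a bound on the energy they supply. With $\KK=\CC$ or $\RR$, consider
\begin{equation}\label{eq:LTI}
\dot x = Ax+Bu, \qquad x\in\KK^m,\quad u\in\KK^n,
\end{equation}
together with a supply rate
\[
\sigma(x,u)=\langle Qx,x\rangle+2\Re\langle Sx,u\rangle+\langle Ru,u\rangle,
\]
whose Hermitian matrix is denoted by $M$. Along a trajectory, write
\[
E(t)=\int_0^t\sigma(x(\tau),u(\tau))\,d\tau .
\]
Following \cite[Definition 2.11]{Gan1}, the triple $(A,B,M)$ is called \emph{hyperstable} if there is a constant $c$ such that, for all trajectories and all $\beta\geq0$,
\begin{equation}\label{eq:hyper}
\sup_{t\geq0}E(t)\leq\beta^2 \quad\Longrightarrow\quad \sup_{t\geq0}|x(t)|\leq c\,(|x(0)|+\beta).
\end{equation}
The notion goes back to Popov \cite{Pop}, who also imposed a lower bound on $E$. Only \eqref{eq:hyper} is required here. Applied with $A+rI$ in place of $A$, it is the property from which the exponential rates in \cite{Gan1} are derived.

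Two results relate \eqref{eq:hyper} to the Popov function
\[
\Pi(\eta,\zeta)=\begin{bmatrix}X(\bar\eta)\\ I\end{bmatrix}^*M\begin{bmatrix}X(\zeta)\\ I\end{bmatrix},\qquad X(s)=(sI-A)^{-1}B.
\]
First, a complex hyperstable system satisfies
\begin{equation}\label{eq:FDI+}\tag{FDI$_+$}
\Pi(\bar s,s)\geq0\quad\text{for }\Re s\geq0,\ \det(sI-A)\neq0;
\end{equation}
see \cite[Lemma 2.12]{Gan1}. The second is Popov's theorem \cite[\S16]{Pop}, \cite[Proposition 2.16]{Gan1}. It assumes that $B\neq0$, that $\det\Pi\not\equiv0$, and that the system is \emph{minimally stable}, meaning that every state can be steered asymptotically to the origin while keeping $E\leq0$. Hyperstability is then equivalent to $\Pi(-i\omega,i\omega)\geq0$ for real $\omega$.

Minimal stability is a time-domain hypothesis, and its main role is to make the quadratic storage functions nonnegative. Versions of it appear in Yakubovich's quadratic criterion \cite{Yak2} and in discrete time \cite{Gan2}. Dissipativity proofs for integral quadratic constraints obtain the corresponding sign from a factorization of the multiplier or from an extra matrix inequality \cite{Sei,SV}. The sign cannot be extracted from \eqref{eq:FDI+}, by a counterexample of Willems \cite{Wil2}; it is governed by Pick matrices, which couple several frequencies \cite{TR}.

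We ask which frequency inequality is equivalent to \eqref{eq:hyper} itself. The answer is a quantitative form of \eqref{eq:FDI+}, tested one frequency at a time. It can hold when no storage function is bounded below.

\subsection{Main results}

We say that $(A,B)$ has no uncontrollable imaginary modes if
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}i\omega I-A&B\end{bmatrix}=m\quad\text{for all }\omega\in\RR.
\end{equation}
This holds for stabilizable pairs, and hence for all minimally stable systems. In the first theorem $B$ is taken to be injective. Lemma \ref{lemm:redundant} reduces the question of hyperstability for any $B\neq0$ to this case.

\begin{theo}\label{theo:criterion}
Let $\KK=\CC$ and $n\geq1$. If $B$ is injective and \eqref{eq:rank} holds, then the following are equivalent.
\begin{enumerate}\itemsep6pt
\item\label{it:hyper} $(A,B,M)$ is hyperstable.
\item\label{it:F} There exists $\varepsilon>0$ such that
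\begin{equation}\label{eq:F}\tag{F}
\sigma(x,u)\geq\varepsilon(\Re s)|x|^2\quad\text{whenever }\Re s>0\text{ and }sx=Ax+Bu.
\end{equation}
\item\label{it:K} There exist $K\geq1$ and $\lambda\geq0$ such that
\begin{equation}\label{eq:K}\tag{K}
(\Re s)^2|x|^2\leq K^2|sx-Ax-Bu|^2+\lambda(\Re s)\,\sigma(x,u)
\end{equation}
for all $\Re s>0$ and all $(x,u)\in\CC^{m+n}$.
\item\label{it:finite} There exists $c>0$ such that every trajectory satisfies
\[
|x(T)|^2\leq c\Big(|x(0)|^2+\max_{0\leq t\leq T}E(t)\Big)\quad\text{for all }T\geq0.
\]
\end{enumerate}
\end{theo}

If $(A,B)$ is stabilizable, the solution space of $sx=Ax+Bu$ varies continuously over the right half-plane. In that case \eqref{eq:F} reads
\[
\Pi(\bar s,s)\geq\varepsilon(\Re s)\,X(s)^*X(s)\quad\text{for }\Re s>0,\ \det(sI-A)\neq0.
\]
Critical cases are included: $R$ may be singular, and $\Pi(-i\omega,i\omega)$ may vanish identically. The precise lower bound matters. For $\dot x=u$ and $\sigma=|u|^2$ one has $\Pi=1$, but \eqref{eq:F} fails near $s=0$.

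Theorem \ref{theo:criterion} has two consequences that are not apparent from \eqref{eq:hyper}. The first is that hyperstability does not imply dissipativity; a two-dimensional example is given in \S\ref{subsect:example}. The second concerns interconnections. Since \eqref{eq:F} is additive, a finite direct sum of hyperstable systems as in Theorem \ref{theo:criterion} is hyperstable for the sum of their supply rates. This is so even though one summand, starting from rest, may deliver energy to another.

The main step in the proof is that \eqref{eq:K} bounds the state. This step needs no assumptions on the triple, and its constant is uniform.

\begin{theo}\label{theo:kreiss}
For each $m$ there is a constant $C_m$ with the following property. If $(A,B,M)$ has state dimension $m$ and satisfies \eqref{eq:K} with $K\geq1$ and $\lambda\geq0$, then
\begin{equation}\label{eq:kreiss}
|x(T)|^2\leq e^{C_mK}\Big(|x(0)|^2+\lambda\max_{0\leq t\leq T}E(t)\Big)
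\end{equation}
for every trajectory and every $T\geq0$.
\end{theo}

When $B=0$ and $M=0$, condition \eqref{eq:K} says that $\|(sI-A)^{-1}\|\leq K/\Re s$, and Theorem \ref{theo:kreiss} becomes the Kreiss matrix theorem \cite{Kre}. In that special case the much better bound $\|e^{tA}\|\leq emK$ is known \cite{LT,Spi}. For control systems, the exponential dependence on $K$ is unavoidable.

\begin{theo}\label{theo:sharp}
There is an absolute constant $K_0$ such that, for $m\geq3$ and $K\geq K_0$, the factor $e^{C_mK}$ in \eqref{eq:kreiss} cannot be replaced by any number smaller than $e^{mK/110}$.
\end{theo}

We do not determine the best dependence on $m$. The proof gives $C_m=32m^2\,12^{m^2}+10$, which is far above the lower bound.

For a real triple, the complex conditions remain sufficient, but they are no longer necessary. To see this, consider the damped oscillator
\begin{equation}\label{eq:osc}
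\dot q=p,\qquad \dot p=-2p-v,\qquad \dot v=u,
\end{equation}
with state $x=(q,p,v)$. Given $0<k\leq1<l$, let the supply rate be the derivative along \eqref{eq:osc} of the form
\begin{equation}\label{eq:sector}
\Psi(x)=\Re\big[\,\overline{(v-kq)}\,(v-lq)\big].
\end{equation}

\begin{theo}\label{theo:real}
Over $\CC$, this system is hyperstable if and only if $l<(2+\sqrt k)^2$. Over $\RR$, it is hyperstable for $l<l_\star(k)$ and is not hyperstable for $l>l_\star(k)$, where the function $l_\star$ is not semialgebraic and $l_\star(1)>17$. In particular, the real hyperstable triples with $m=3$ and $n=1$ do not form a semialgebraic set.
\end{theo}

By the Tarski--Seidenberg theorem, real hyperstability therefore cannot be characterized by finitely many polynomial inequalities in the data, even with quantifiers over frequencies and over finitely many multipliers.

For $k=1$ and $9<l\leq17$, the real system is hyperstable although \eqref{eq:FDI+} fails. Thus \cite[Lemma 2.12]{Gan1}, whose proof uses complex exponentials, must be understood over $\CC$. The complexification of a real system is the direct sum of two copies, so the statement about direct sums also fails over $\RR$. For real data, Theorem \ref{theo:criterion} characterizes the hyperstability of two copies, or equivalently of any larger number. Exactness after replication was found for the Zames--Falb test in \cite{KS}.

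The proof of Theorem \ref{theo:kreiss} attaches a Riccati equation to each vertical line in the right half-plane. The resolvents of the solutions trace a curve of bounded length. We traverse this curve forwards and then backwards to build a time-dependent quadratic form, which need not be positive except at the initial and final times. Bounding a length by counting intersections is the idea behind the proof of Spijker's lemma in \cite{WT}, and the use of frozen-parameter Lyapunov functions is classical \cite{Des}. Theorem \ref{theo:real} uses the known worst-case switching law for planar systems; see \cite{ML} and the references there.

\subsection{Notation}

A trajectory is a solution $w=(x,u)$ of \eqref{eq:LTI} with $u$ locally square-integrable. Inner products are linear in the first argument, and $\|\cdot\|$ is the operator norm. For $s\in\CC$, set
\[
\cN(s)=\{(x,u)\in\CC^{m+n}: sx=Ax+Bu\}.
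\]
The letter $C$ denotes a positive constant that may change from line to line.

\section{Hyperstability}

Throughout this section $\KK=\CC$.

\subsection{A family of Riccati equations}\label{subsect:riccati}

When $R>0$, define for Hermitian $P$
\begin{align*}
\cR(P)&=A^*P+PA-Q+(B^*P-S)^*R^{-1}(B^*P-S),\\
A_P&=A+BR^{-1}(B^*P-S).
\end{align*}
Completing the square in $u$ gives
\begin{equation}\label{eq:square}
2\Re\langle Px,Ax+Bu\rangle-\sigma(x,u)\leq\langle\cR(P)x,x\rangle.
\end{equation}
We use the strict form of the classical frequency theorem; see also \cite{Wil1} and \cite[Theorem 1.5]{Meg}.

\begin{lemm}[\cite{Yak1}]\label{lemm:KYP}
Let $(A,B)$ be controllable. Suppose there is $\delta>0$ such that $\sigma(w)\geq\delta|w|^2$ for all $\omega\in\RR$ and $w\in\cN(i\omega)$. Then $R>0$, and there is exactly one Hermitian $P$ such that $\cR(P)=0$ and $A_P$ is Hurwitz.
\end{lemm}

Now let $(A,B,M)$ be any triple satisfying \eqref{eq:K}. Fix $\eta>0$, and set
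\begin{equation}\label{eq:normalize}
\kappa=\frac1{2K},\qquad \tilde\sigma(x,u)=\frac\lambda K\,\sigma(x,u)+\eta|u|^2,\qquad p_0=\frac{\kappa}{1+\sqrt{1-\kappa^2}}.
\end{equation}
Note that $\kappa(1+p_0^2)=2p_0$ and $p_0\geq1/(4K)$. Objects formed from $\tilde\sigma$ carry a tilde.

\begin{lemm}\label{lemm:path}
The matrix $\tilde R$ is positive definite. There is a real-analytic family of Hermitian matrices $P(b)$, $b\in[0,\infty)$, such that $P(0)=p_0I$ and
\begin{equation}\label{eq:riccati}
b\,\tilde\cR(P)-2P+\kappa(I+P^2)=0\quad\text{for }P=P(b).
\end{equation}
The derivative of the left-hand side with respect to $P$ is invertible at each point $(b,P(b))$.
\end{lemm}

\begin{proof}
Let $b>0$ and $a=1/b$. Introduce a second input $g\in\CC^m$, and consider the controllable system
\[
\dot x=(A-aI)x+Bu+g
\]
with supply rate
\[
\sigma_a(x,u,g)=\tilde\sigma(x,u)+(\kappa a)^{-1}|g|^2-\kappa a|x|^2.
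\]
Suppose that $i\omega x=(A-aI)x+Bu+g$. Then $g=sx-Ax-Bu$ with $s=a+i\omega$, and dividing \eqref{eq:K} by $Ka$ gives
\[
2\kappa a|x|^2\leq(2\kappa a)^{-1}|g|^2+(\lambda/K)\sigma(x,u).
\]
Consequently,
\[
\sigma_a(x,u,g)\geq\kappa a|x|^2+\eta|u|^2+(2\kappa a)^{-1}|g|^2.
\]
Apply Lemma \ref{lemm:KYP} to the enlarged system, and multiply its Riccati equation by $b$. It follows that $\tilde R>0$, and that \eqref{eq:riccati} has exactly one Hermitian solution $P=P(b)$ for which
\[
\mathcal A=b\tilde A_P-I+\kappa P
\]
is Hurwitz. When $b=0$, the matrix $P=p_0I$ solves \eqref{eq:riccati}, and $\mathcal A=-\sqrt{1-\kappa^2}\,I$ is again Hurwitz.

The derivative of \eqref{eq:riccati} with respect to $P$ is $Y\mapsto\mathcal A^*Y+Y\mathcal A$, which is invertible on Hermitian matrices. The implicit function theorem therefore gives an analytic branch of solutions through each $(b,P(b))$, $b\geq0$. The Hurwitz property is open, so by uniqueness this branch coincides with $P(\cdot)$ for nearby positive values of $b$.
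\end{proof}

No sign and no uniform bound are claimed for $P(b)$. We work instead with
\[
U(b)=(P(b)+iI)^{-1},\qquad \|U(b)\|\leq1.
\]
Since $P'=-(P+iI)U'(P+iI)$ and $|(P\pm iI)x|^2=|x|^2+|Px|^2$,
\begin{equation}\label{eq:Pprime}
|\langle P'(b)x,x\rangle|\leq\|U'(b)\|\,\big(|x|^2+|P(b)x|^2\big).
\end{equation}

\begin{lemm}\label{lemm:length}
With $L_m=4m^2\,12^{m^2}$, one has $\int_0^\infty\|U'(b)\|\,db\leq L_m$.
\end{lemm}

\begin{proof}
Let $\ell(U)$ be the real or imaginary part of one entry of $U$, and put $h(b)=\ell(U(b))\in[-1,1]$. For $y\in\RR$, consider \eqref{eq:riccati} together with
\[
(P+iI)U=I,\qquad \ell(U)=y.
\]
The unknowns are $b\in\RR$, a Hermitian matrix $P$, and a complex matrix $U$, making $3m^2+1$ real variables. There are $m^2$ real equations of degree at most three, $2m^2$ of degree two, and one of degree one.

If $h(b)=y$ and $h'(b)\neq0$, then $(b,P(b),U(b))$ is a solution with nonsingular Jacobian. Indeed, by Lemma \ref{lemm:path} and the invertibility of $P+iI$, the linearization of the two matrix equations has kernel spanned by $(1,P'(b),U'(b))$. The last equation does not annihilate this vector.

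By B\'ezout's inequality, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees \cite[\S11.5]{BCR}. Here that product is at most $12^{m^2}$. Changing variables on each interval where $h'\neq0$, we obtain
\[
\int_0^\infty|h'(b)|\,db=\int_{-1}^1\#\{b>0:h(b)=y,\ h'(b)\neq0\}\,dy\leq2\cdot12^{m^2}.
\]
Finally, $\|U'\|$ is at most the sum of $|h'|$ over the $2m^2$ choices of $\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:kreiss}}

Keep the notation of \S\ref{subsect:riccati}, and fix $T>0$. Define
\[
\rho(b)=\|U'(b)\|+(1+b)^{-2},\qquad \tau(b)=\kappa^{-1}\int_0^b y\,\rho(y)\,dy.
\]
The second term in $\rho$ ensures that $\tau$ is an increasing homeomorphism of $[0,\infty)$. Let
\[
b(t)=\tau^{-1}(\min(t,T-t)),\qquad 0\leq t\leq T.
\]
This function is continuous and vanishes exactly at $t=0$ and $t=T$. It is locally Lipschitz on $(0,T)$, with
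\begin{equation}\label{eq:speed}
|\dot b|\,\rho(b)=\kappa/b\quad\text{for }t\neq T/2.
\end{equation}
By Lemma \ref{lemm:length},
\begin{equation}\label{eq:cost}
\int_0^T\frac{dt}{b(t)}=\frac2\kappa\int_0^{b(T/2)}\rho(y)\,dy\leq4K(L_m+1).
\end{equation}
The right-hand side does not depend on $T$.

Given a trajectory, let $\tilde E$ be the integral of $\tilde\sigma$ along it, and let $\tilde E_{\max}\geq0$ be the maximum of $\tilde E$ on $[0,T]$. Set
\[
Z(t)=\tilde E_{\max}-\tilde E(t)+\langle P(b(t))x(t),x(t)\rangle.
\]
Then $Z$ is continuous on $[0,T]$ and locally absolutely continuous on $(0,T)$. Use \eqref{eq:square} for $\tilde\sigma$, followed by \eqref{eq:riccati}, \eqref{eq:Pprime}, and \eqref{eq:speed}. For almost every $t$,
\begin{align*}
\dot Z&\leq\langle\tilde\cR(P)x,x\rangle+\dot b\,\langle P'x,x\rangle\\
&\leq\frac2b\langle Px,x\rangle+\Big(|\dot b|\rho(b)-\frac\kappa b\Big)\big(|x|^2+|Px|^2\big)
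=\frac2b\langle Px,x\rangle\leq\frac2b\,Z.
\end{align*}
Hence $Z(t)\exp(-\int_0^t2/b)$ is nonincreasing. Since $P(b(0))=P(b(T))=p_0I$, it follows from \eqref{eq:cost} that
\[
p_0|x(T)|^2\leq Z(T)\leq e^{8K(L_m+1)}\big(p_0|x(0)|^2+\tilde E_{\max}\big).
\]
The constants are independent of $\eta$. As $\eta\to0$, the quantity $\tilde E_{\max}$ tends to $(\lambda/K)\max_{[0,T]}E$. Using $p_0\geq1/(4K)$, we conclude that
\[
|x(T)|^2\leq e^{8K(L_m+1)}\Big(|x(0)|^2+4\lambda\max_{[0,T]}E\Big).
\]
Since $4\leq e^{2K}$, this proves \eqref{eq:kreiss} with $C_m=8L_m+10$. \qed

\subsection{Necessity of the frequency condition}

In this subsection and the next, $B$ is injective and \eqref{eq:rank} holds. Injectivity gives
\begin{equation}\label{eq:injective}
|w|\leq C(1+|s|)\,|x|\quad\text{for }w=(x,u)\in\cN(s).
\end{equation}

\begin{prop}\label{prop:necessity}
If $(A,B,M)$ is hyperstable, then \eqref{eq:F} holds for some $\varepsilon>0$.
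\end{prop}

\begin{proof}
If $\Re s>0$ and $0\neq w\in\cN(s)$, then $e^{st}w$ is a trajectory with unbounded state. Its energy cannot be bounded above, so
\begin{equation}\label{eq:positive}
\sigma(w)>0.
\end{equation}
By compactness, \eqref{eq:F} holds on each compact subset of the open half-plane, with $\varepsilon$ depending on the subset. It remains to prove it near each point $s_0\in i\RR\cup\{\infty\}$.

We first parametrize $\cN(s)$ by a polynomial matrix $W(z)$. If $s_0=i\omega_0$, put $s=s_0+z$. By \eqref{eq:rank}, some $m\times m$ minor of $\begin{bmatrix}sI-A&-B\end{bmatrix}$ is nonzero at $s_0$. Cramer's rule then provides a polynomial $W(z)$ whose columns form a basis of $\cN(s)$ for small $z$. If $s_0=\infty$, put $s=1/z$ and
\[
W(z)=\det(I-zA)\begin{bmatrix}z(I-zA)^{-1}B\\ I\end{bmatrix}.
\]
In both cases, $(x,u)=W(z)\xi$ satisfies $(\Re s)|x|^2\leq C(\Re z)|\xi|^2$ for small $z$ with $\Re z>0$. It therefore suffices to show that, for such $z$ and some $\varepsilon>0$,
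\begin{equation}\label{eq:Phi}
\Phi(z):=W(z)^*MW(z)\geq\varepsilon(\Re z)I.
\end{equation}
By \eqref{eq:positive} and continuity, $\Phi(z)\geq0$ for small $z$ with $\Re z\geq0$.

Suppose that \eqref{eq:Phi} fails. Write $z=\alpha+i\omega$. There are points $z_k\to0$ with $\alpha_k>0$, and unit vectors $\xi_k\to\xi$, such that
\[
\alpha_k^{-1}\langle\Phi(z_k)\xi_k,\xi_k\rangle\to0.
\]
Let $f(z)=\langle\Phi(z)\xi,\xi\rangle$. Then $f(0)=0$. Since $\Phi$ is smooth and $\Phi(i\omega_k)\geq0$,
\[
\partial_\alpha f(0)=\lim_{k\to\infty}\alpha_k^{-1}\big\langle(\Phi(z_k)-\Phi(i\omega_k))\xi_k,\xi_k\big\rangle\leq0.
\]
But $f\geq0$ on a closed right half-disc, so both first derivatives of $f$ vanish at the origin. Write
\[
W(z)\xi=\sum_{j=0}^d w_jz^j,\qquad w_j=(x_j,u_j),\quad d\geq1.
\]
We have shown that $\langle Mw_0,w_0\rangle=0$ and $\langle Mw_1,w_0\rangle=0$. Consequently,
\begin{equation}\label{eq:secondorder}
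\sigma\Big(\sum_{j=0}^d c_j\delta^jw_j\Big)=O(\delta^2)\quad\text{as }\delta\to0,
\end{equation}
uniformly for bounded coefficients $c_j\in\CC$.

If a vector polynomial $Y(s)$ belongs to $\cN(s)$ for every $s$, then $Y(d/dt)\varphi$ is a trajectory for every smooth scalar function $\varphi$. Fix a nonzero $\chi\in C_c^\infty(0,1)$.

When $s_0=i\omega_0$, take $Y(s)=W(s-s_0)\xi$ and $\varphi(t)=e^{i\omega_0t}\chi(\delta t)$. The resulting trajectory is
\[
e^{i\omega_0t}\sum_{j=0}^d\delta^j\chi^{(j)}(\delta t)\,w_j.
\]
It is supported in $(0,1/\delta)$, where its supply rate is $O(\delta^2)$ by \eqref{eq:secondorder}. The supremum of $|x(t)|$ tends to $|x_0|\sup|\chi|$, which is positive by \eqref{eq:injective}.

When $s_0=\infty$, take $Y(s)=s^dW(1/s)\xi$ and $\varphi(t)=\delta^{d-1}\chi(t/\delta)$. The trajectory is now
\[
\delta^{-1}\sum_{j=0}^d\delta^j\chi^{(d-j)}(t/\delta)\,w_j.
\]
It is supported in $(0,\delta)$, where its supply rate is $O(1)$. Here $x_0=0$ and $x_1=B\xi\neq0$, so the supremum of $|x(t)|$ tends to $|B\xi|\sup|\chi^{(d-1)}|>0$.

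In either case $x(0)=0$ and $\sup_tE(t)=O(\delta)$, while $\sup_t|x(t)|$ stays away from zero. This contradicts \eqref{eq:hyper}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:criterion}}

Proposition \ref{prop:necessity} gives $\eqref{it:hyper}\Rightarrow\eqref{it:F}$, Theorem \ref{theo:kreiss} gives $\eqref{it:K}\Rightarrow\eqref{it:finite}$, and $\eqref{it:finite}\Rightarrow\eqref{it:hyper}$ is immediate. It remains to deduce \eqref{eq:K} from \eqref{eq:F}.

For $w=(x,u)$, write $a=\Re s>0$ and $g=sx-Ax-Bu$. We need positive constants $\varepsilon'$ and $C$ such that
\begin{equation}\label{eq:local}
\sigma(w)\geq\varepsilon'a|x|^2-Ca^{-1}|g|^2.
\end{equation}
Then \eqref{eq:K} holds with $\lambda=1/\varepsilon'$ and $K^2=\max(1,C/\varepsilon')$. By compactness, it is enough to prove \eqref{eq:local} for $s$ near each point $s_0$ of the closed right half-plane, including $\infty$.

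Suppose first that $s_0$ is finite and $\Re s_0>0$. By \eqref{eq:F} and \eqref{eq:injective}, $\sigma$ is positive definite on $\cN(s_0)$, which is the kernel of $w\mapsto g$ at $s=s_0$. Thus $\sigma(w)+C|g|^2$ is positive definite for large $C$, uniformly for $s$ near $s_0$. This gives \eqref{eq:local}.

Now let $s_0\in i\RR\cup\{\infty\}$. For $s$ near $s_0$ we can decompose
\[
w=w'+w'',\qquad w'=(x',u')\in\cN(s),\qquad |w''|\leq C(1+|s|)^{-1}|g|.
\]
For finite $s_0$, obtain $w''$ by applying to $g$ a right inverse of $\begin{bmatrix}sI-A&-B\end{bmatrix}$, which can be chosen locally bounded by \eqref{eq:rank}. For $s_0=\infty$, take $w''=((sI-A)^{-1}g,0)$. By \eqref{eq:injective}, $|w'||w''|\leq C|x'||g|$. Therefore
\begin{align*}
\sigma(w)&\geq\varepsilon a|x'|^2-C|x'||g|-C|w''|^2\\
&\geq\tfrac12\varepsilon a|x'|^2-Ca^{-1}|g|^2-C|w''|^2\\
&\geq\tfrac14\varepsilon a|x|^2-Ca^{-1}|g|^2-C(1+a)|w''|^2.
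\end{align*}
Since $(1+a)(1+|s|)^{-2}\leq a^{-1}$, this proves \eqref{eq:local}. \qed

\subsection{Redundant inputs}

Suppose that $B\neq0$ is not necessarily injective. Let $\mathcal U=(\ker B)^\perp$, and define
\[
\sigma'(x,u)=\inf_{v\in\ker B}\sigma(x,u+v),\qquad u\in\mathcal U.
\]
If $\sigma'$ is finite everywhere, then it is a Hermitian form, and the infimum is attained at a vector $v$ depending linearly on $(x,u)$.

\begin{lemm}\label{lemm:redundant}
$(A,B,M)$ is hyperstable if and only if $\sigma'$ is finite everywhere and the system with input space $\mathcal U$ and supply rate $\sigma'$ is hyperstable.
\end{lemm}

\begin{proof}
When $\sigma'$ is finite, the equivalence holds because $v$ does not affect the state. Suppose instead that $\sigma'(x^0,u^0)=-\infty$. Then there is $v\in\ker B$ such that either $\langle Rv,v\rangle<0$, or else $\langle Rv,v\rangle=0$ and $\langle Sx^0+Ru^0,v\rangle\neq0$.

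Choose $\xi$ with $B^*\xi\neq0$, and consider the analytic trajectory with
\[
x(0)=x^0,\qquad u(t)=u^0+\mu t\,B^*e^{(1-t)A^*}\xi.
\]
The coefficient of $\mu$ in $\langle x(1),\xi\rangle$ is positive, so $|x(1)|\to\infty$ as $\mu\to\infty$. In the first case let $\psi=1$. In the second let $\psi=-\langle Sx+Ru,v\rangle$, which is analytic and nonzero at $t=0$.

For fixed $\mu$, the function $\sigma(x,u+N\psi v)$ is locally bounded above, uniformly in $N\geq0$, and tends to $-\infty$ almost everywhere as $N\to\infty$. By dominated convergence, we can choose $N$ on each interval $[j,j+1)$ so that the positive part has integral at most $2^{-j-1}$ there. The modified input produces the same state and has $E\leq1$. Since $\mu$ is arbitrary, \eqref{eq:hyper} fails.
\end{proof}

\section{Examples}

\subsection{Two elementary systems}\label{subsect:example}

Consider first the double integrator
\[
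\dot x_1=x_2,\quad \dot x_2=u,\qquad \sigma=|u|^2+2\Re(\bar x_1x_2-\bar x_2u).
\]
The space $\cN(s)$ is spanned by $(1,s,s^2)$. With $r=|s|\geq a=\Re s>0$, the supply rate at this vector is
\[
r^4+2a(1-r^2)\geq a(r^3-2r^2+2)\geq\tfrac15a(1+r^2).
\]
By Theorem \ref{theo:criterion}, the system is hyperstable.

Along trajectories, $\sigma=|u|^2+\frac{d}{dt}(|x_1|^2-|x_2|^2)$. The choice $x_1(t)=t^2(t-T)/T^2$ therefore gives
\[
x(0)=0,\qquad E(T)=4/T-1,
\]
which is negative for $T>4$. Scaling this trajectory shows that no function $V$ satisfying $V(x(T))-V(x(0))\leq E(T)$ is bounded below. The system is thus not dissipative. Nor is it minimally stable, since otherwise it would have a nonnegative quadratic storage function \cite[\S\S2.2--2.3]{Gan1}.

The second system shows that \eqref{eq:rank} cannot be omitted from Theorem \ref{theo:criterion}. Let
\[
\dot x_1=x_2,\quad\dot x_2=0,\quad\dot x_3=u,\qquad \sigma=2\Re(\bar x_3u)+\gamma|x_2|^2.
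\]
For $\gamma=0$, condition \eqref{eq:F} holds but hyperstability fails. For $\gamma=1$, a bound on $E$ over $[0,\infty)$ forces $x_2=0$, and the system is hyperstable. However, condition \eqref{it:finite} fails: with $x(0)=(0,\delta,0)$, $u=0$, and $T=\delta^{-2}$, one has $\max_{[0,T]}E=1$ and $x_1(T)=1/\delta$.

\subsection{Proof of Theorem \ref{theo:sharp}}

We construct a three-dimensional block that temporarily returns far more energy than it has received. This energy is then used to drive a faster copy of the same block, and so on.

Let $K\geq21$, and set $\varepsilon=3/K$ and $\delta=7\varepsilon\leq1$. The block is
\[
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u.
\]
Its supply rate is $\sigma=2\Re\langle Hx,Ax+Bu\rangle$, the derivative of
\[
\Psi(x)=\langle Hx,x\rangle=|x_2|^2-\Re(\bar x_1x_3)+\varepsilon|x|^2.
\]

\begin{lemm}\label{lemm:block}
This system satisfies \eqref{eq:K} with the given $K$ and with $\lambda=1/\varepsilon$.
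\end{lemm}

\begin{proof}
Let $a=\Re s>0$ and $g=sx-Ax-Bu$. The identity
\[
s(x_1x_3-x_2^2)=g_1x_3-g_2x_2
\]
implies that $\Psi(x)\geq\varepsilon|x|^2-a^{-1}|x||g|$. Also $\sigma=2a\Psi(x)-2\Re\langle Hx,g\rangle$, and $\|H\|\leq2$. Hence
\[
a\sigma\geq2\varepsilon a^2|x|^2-6a|x||g|\geq\varepsilon a^2|x|^2-9\varepsilon^{-1}|g|^2.
\]
Dividing by $\varepsilon$ gives \eqref{eq:K}.
\end{proof}

Fix a smooth real function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Consider the trajectory with $x_1(t)=\chi(t)e^{\delta t^2/2}$. On $[-1,0]$ it satisfies $\Psi\leq C_0$ for an absolute constant $C_0>0$. On $[0,1/\delta]$,
\[
x=x_1\cdot(1,\ \delta t,\ \delta+\delta^2t^2),\qquad
\Psi(x)=-\delta x_1^2+\varepsilon|x|^2\leq-\varepsilon e^{\delta t^2},
\]
because $|x|^2\leq6x_1^2$ there. Translate time by setting $\xi(t)=x(t+1/\delta)$ for $t\leq0$, and let
\[
T=1+1/\delta,\qquad G=\varepsilon e^{1/\delta-2}/C_0.
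\]
Then $\xi$ vanishes for $t\leq-T$, and
\begin{equation}\label{eq:xi}
\Psi(\xi(t))\leq C_0\ \text{ for }t\leq0,\qquad
\Psi(\xi(t))\leq-GC_0\ \text{ for }-1\leq t\leq0.
\end{equation}
Moreover, $|\xi(0)|^2\geq e^{1/\delta}\geq G\lambda C_0$.

Condition \eqref{eq:K} is preserved, with the same constants, by direct sums and by multiplying $(A,B,M)$ by a positive number. Let $N=\lfloor m/3\rfloor$, and form the direct sum of the blocks
\[
(T^jA,\,T^jB,\,T^jM),\qquad 0\leq j<N.
\]
Fill any remaining dimensions with scalar equations $\dot x=-x$ having zero supply rate. These also satisfy \eqref{eq:K}, and we leave them at rest.

On $[-T,0]$, let block $j$ follow the state trajectory $G^{j/2}\xi(T^jt)$. The system starts from rest, so the total energy supplied up to time $t$ is the sum of the values of $\Psi$ over the blocks. We claim that this sum is at most $C_0$.

Given $t$, let $j<N$ be the largest index with $t\geq-T^{1-j}$. The blocks after $j$ are still at rest. By \eqref{eq:xi}, block $j$ contributes at most $G^jC_0$, and each block $i<j$ contributes at most $-G^{i+1}C_0$. The sum is thus at most $C_0$ when $j=0$, and at most zero when $j\geq1$. This proves the claim.

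At the final time, the last block has squared norm at least $G^N\lambda C_0$. Any admissible factor in \eqref{eq:kreiss} is therefore at least $G^N$. Finally, $N\geq m/5$, and
\[
G=\frac{3e^{K/21-2}}{C_0K}\geq e^{K/22}
\]
once $K$ exceeds an absolute constant. \qed

\subsection{Proof of Theorem \ref{theo:real}}

Now let $\Psi$ be given by \eqref{eq:sector}, so that $E(t)=\Psi(x(t))-\Psi(x(0))$.

We begin with $\KK=\CC$. The system \eqref{eq:osc} is controllable. Every element of $\cN(s)$ has state proportional to $x=(1,s,-s^2-2s)$, for which
\[
\sigma=2(\Re s)\Psi(x),\qquad \Psi(x)=|s^2+2s+k|^2\,\Re\frac{s^2+2s+l}{s^2+2s+k}.
\]
Since $\Psi(x)/|x|^2\to1$ as $s\to\infty$, condition \eqref{eq:F} holds for some $\varepsilon>0$ exactly when $\Psi(x)>0$ on the closed right half-plane. The last factor above is harmonic there and tends to $1$ at infinity. By the minimum principle, it suffices to test $s=i\omega$, where
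\[
\Psi(x)=\omega^4+(4-k-l)\omega^2+kl.
\]
This is positive for all $\omega$ if and only if $l<(2+\sqrt k)^2$, so Theorem \ref{theo:criterion} gives the first assertion. For $l>(2+\sqrt k)^2$ it takes negative values, and by continuity \eqref{eq:FDI+} fails.

For $\KK=\RR$, we compare with the equation
\begin{equation}\label{eq:switched}
\dot q=p,\qquad\dot p=-2p-\theta(t)q,
\end{equation}
where $\theta$ is measurable with values in $[k,l]$. For $\theta\equiv k$, the solution starting at $(0,1)$ first meets $p=0$ at a point $(\gamma_1(k),0)$. For $\theta\equiv l$, the solution starting at $(1,0)$ first meets $q=0$ at a point $(0,-\gamma_2(l))$. Write $k=\alpha(2-\alpha)$ with $0<\alpha\leq1$, and $l=1+\nu^2$ with $\nu>0$. Solving the two equations gives
\begin{equation}\label{eq:gains}
\begin{aligned}
\log\gamma_1(k)&=-\log(2-\alpha)-\frac{\alpha}{2-2\alpha}\log\frac{2-\alpha}{\alpha},\\
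\log\gamma_2(l)&=\tfrac12\log(1+\nu^2)-\frac{\pi-\arctan\nu}{\nu},
\end{aligned}
\end{equation}
where the first expression has the limiting value $-1$ at $k=1$. The function $\log\gamma_2$ is an increasing diffeomorphism from $(1,\infty)$ onto $\RR$. We can therefore define a continuous function $l_\star:(0,1]\to(1,\infty)$ by
\[
\gamma_1(k)\,\gamma_2(l_\star(k))=1.
\]
The next lemma is an instance of the planar theory in \cite{ML}, and it has a short direct proof.

\begin{lemm}\label{lemm:switched}
If $l<l_\star(k)$, then \eqref{eq:switched} is exponentially stable, uniformly in $\theta$. If $l>l_\star(k)$, then it has an unbounded real solution for some smooth $\theta$ with values in $[k,l]$.
\end{lemm}

\begin{proof}
Let $\theta_\star=k$ where $qp\geq0$, and $\theta_\star=l_\star(k)$ where $qp<0$. Join $(0,1)$ to $(\gamma_1(k),0)$ and then to $(0,-1)$ by solution arcs with $\theta=\theta_\star$, and reflect through the origin. This produces a closed curve. It is $C^1$, because the two vector fields have the same direction on the coordinate axes. It is transverse to rays, because
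\[
p\dot q-q\dot p=p^2+2pq+\theta_\star q^2>0.
\]
Let $V$ be the positively homogeneous function of degree one that equals $1$ on this curve. Away from the origin, $\nabla V=h\cdot(2p+\theta_\star q,\,p)$ with $h>0$. Along \eqref{eq:switched},
\[
\dot V=h\,(\theta_\star-\theta)\,qp\leq0\quad\text{whenever }k\leq\theta\leq l_\star(k).
\]

For $0<r<1$, multiply $q$ by $e^{rt}$ and use $(1-r)t$ as the time variable. The result is an equation of the same form, with $\theta$ replaced by $1+(\theta-1)/(1-r)^2$. If $l<l_\star(k)$ and $r$ is small, then by continuity the new coefficient lies in $[k',l_\star(k')]$, where $k'=1+(k-1)/(1-r)^2\in(0,1]$. The previous paragraph then gives uniform decay at rate $r$.

If $l>l_\star(k)$, let $\theta$ alternate periodically between $k$ and $l$, for the times that define $\gamma_1(k)$ and $\gamma_2(l)$. The monodromy matrix has the eigenvalue $-\gamma_1(k)\gamma_2(l)<-1$. Its spectral radius still exceeds $1$ after a sufficiently fine mollification of $\theta$.
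\end{proof}

Suppose that $l<l_\star(k)$, and take a real trajectory of \eqref{eq:osc} with $E\leq\beta^2$. At each time, let $\theta q$ be the point nearest to $v$ on the segment between $kq$ and $lq$, with $\theta=k$ when $q=0$. Put $d=v-\theta q$. Then
\[
d^2\leq\max(\Psi(x),0)\leq\beta^2+C|x(0)|^2.
\]
The pair $(q,p)$ solves \eqref{eq:switched} with the forcing term $-d$. Lemma \ref{lemm:switched} and variation of constants give $|q|+|p|\leq C(|x(0)|+\beta)$. The same bound follows for $v=\theta q+d$, so the system is hyperstable.

If $l>l_\star(k)$, take the unbounded solution from Lemma \ref{lemm:switched}, and set $v=\theta q$ and $u=\dot v$. Then $\Psi(x)\leq0$ at all times, so $E\leq-\Psi(x(0))$. Thus hyperstability fails.

From \eqref{eq:gains} with $\nu=4$, we have $\log\gamma_2(17)<1.42-0.45<1$. Hence $l_\star(1)>17$. As $k\to0$,
\[
-\log\gamma_1(k)=\log2+\tfrac14k\log(1/k)+O(k).
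\]
Consequently, with $l_0=\gamma_2^{-1}(2)$, there is $c>0$ such that
\[
l_\star(k)-l_0\sim c\,k\log(1/k).
\]
A semialgebraic function that is positive near $0^+$ is asymptotic to a constant times a rational power of $k$, by Puiseux expansion. Thus $l_\star$ is not semialgebraic.

Finally, the entries of $M$ are polynomials in $(k,l)$, and $l_\star(k)$ is the supremum of those $l>1$ for which the real system is hyperstable. If the real hyperstable triples formed a semialgebraic set, then $l_\star$ would be semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}, a contradiction. \qed

\end{document}
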